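\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\title{Sharp dimension-free error bounds for physics-informed neural networks on fully nonlinear PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks are often used for high-dimensional differential equations, where there is no numerical solution to compare against. In this work, we bound the pointwise error of a physics-informed neural network (PINN) for fully nonlinear parabolic equations, including Bellman and Isaacs equations with controlled diffusion. The bound uses only the residual and the structure of the equation. If the diffusion matrices are uniformly elliptic and lie within Hilbert--Schmidt distance $H$ of the identity, and $m>H^2$ is an integer, the error is at most an explicit constant times the $L^{m+1}$ norm of the residual under Gaussian sampling. Neither the exponent nor the constant depends on the dimension. The main step is a version of Krylov's $L^{d+1}$ estimate in which $m$ replaces the dimension $d$. It follows that $N$ evaluations of the residual certify a network up to a term of order $N^{-1/(m+1)}$. We prove that the exponent and this rate are optimal for the class $H^2<m$, and that uniform ellipticity alone does not prevent a cost exponential in $d$.
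\end{abstract}

\section{Introduction}

Physics-informed neural networks (PINNs) solve a differential equation by minimizing its residual \cite{Lagaris,Raissi}. They need no mesh, so they are applied to equations with hundreds of variables, such as those of stochastic control \cite{DGM}.

However, a trained network cannot be checked against a grid solver in that setting. One needs what Chantada et al.\ \cite{Chantada} ask for: a bound on the error at each input, computed from the residual and the structure of the equation. Following work on mostly linear problems \cite{Liu}, they give an exact bound for the Riccati equation and an approximate one for general first-order ODEs; see \cite{Huseynov} for later bounds for ODEs. For nonlinear PDEs, previous results are mainly of three kinds: i) bounds through the supremum of the residual \cite{JunLiu,Nakano}, which require it to be controlled over a whole domain; ii) mean-square bounds along a diffusion \cite{HanLong,ZhaoLong,LongZhao}, which can absorb a rough dependence on the Hessian when it is small, as in the Cordes condition; and iii) maximum principles of Aleksandrov--Bakelman--Pucci type. These last allow any elliptic nonlinearity, but Krylov's parabolic version \cite{Krylov} needs the $L^{d+1}$ norm of the residual, and the refined elliptic versions \cite{KuoTrudinger,CTW} still need an exponent of at least $d/2$. Wang et al.\ \cite{Wang} likewise show, for a class of Bellman equations, that the exponent of a Lebesgue-norm loss must grow linearly with $d$.

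In this work, we prove a pointwise bound for fully nonlinear equations whose exponent and constant are independent of $d$. It requires no convexity, no smoothness of the solution and no smallness of the nonlinearity. We turn it into a certificate that uses finitely many values of the residual, and we give matching lower bounds.

The proof compares the error with the solution of a $k$-Hessian equation. This idea is due to Kuo and Trudinger \cite{KuoTrudinger}. The closest earlier result is that of Guerra, Rai\c t\u a and Schrecker \cite{GRS}, who used it to obtain sharp $L^{k/(k-1)}$ estimates for divergence-free periodic matrix fields with values in a dual G\aa rding cone. Our operator is a Gaussian, parabolic relative of the weighted $\sigma_k$-curvatures of Case \cite{Case}. We add three ingredients: an inequality that places the nonnegative part of a Hilbert--Schmidt ball of radius $\sqrt{k-1}$ inside the dual cone in every dimension, the solution of the Gaussian equation, and a coupling that turns the resulting averaged estimate into a pointwise one.

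\section{Methodology}
\label{sec:methods}

We study the terminal value problem
\begin{equation}\label{eq:pde}
\partial_tu+F(t,x,u,\nabla u,D^2u)=0\quad\text{in }[0,T)\times\R^d,\qquad u(T,\cdot)=g,
\end{equation}
with $F$ continuous. For symmetric matrices, write $a:M=\operatorname{tr}(aM)$ and let $|M|=(M:M)^{1/2}$ be the Hilbert--Schmidt norm. The structure of the equation enters through constants $0<\lambda\le1$ and $H,B,K\ge0$ such that
\begin{equation}\label{eq:structure}
\begin{gathered}
F(t,x,z,p,M)-F(t,x,z',p',M')\le\max_{a\in\mathcal A}\tfrac12\,a:(M-M')+B|p-p'|+K|z-z'|,\\
\mathcal A:=\{a=a^\top:\ a\ge\lambda I,\ |a-I|\le H\}.
\end{gathered}
\end{equation}
This holds for every inf-sup of linear operators with diffusion matrices in $\mathcal A$, drifts bounded by $B$ and zeroth-order coefficients bounded by $K$. A constant reference covariance other than $I$ is handled by a linear change of variables.

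Let $u$ be a continuous viscosity solution of Eq.~\eqref{eq:pde}. Let $v$ be the network, or any function that is $C^{1,2}$ for $t<T$ and continuous up to $t=T$. The residual and the total error are
\begin{equation}
r:=\partial_tv+F(t,x,v,\nabla v,D^2v),\qquad \eta:=u-v,
\end{equation}
and $\eta_T:=g-v(T,\cdot)$ is known. We assume that $u$ and $v$ grow at most polynomially and that $r$ is bounded.

To bound $\eta(t,x)$, we sample the residual from the law $\nu_{t,x}$ of $(\tau,\,x+\sqrt{\tau-t}\,\xi)$, where $\tau$ is uniform on $[t,T]$ and $\xi$ is an independent standard Gaussian vector. This law does not depend on $F$, $u$ or $v$.

\subsection{An exact bound in every dimension}

Fix an integer $m>H^2$ and set
\begin{equation}\label{eq:constants}
k=m+1,\quad \delta=\frac{\sqrt m-H}{3},\quad \theta=\min\Big\{\lambda,\frac{\delta}{\sqrt m}\Big\},\quad
\mathcal C=\Big[\frac{24}{\theta}\ln\frac{128m}{\delta}\Big]^{1+\lfloor 8B^2T/\delta^2\rfloor}.
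\end{equation}

\begin{theorem}\label{thm:main}
For every $d\ge1$, every $(t,x)\in[0,T)\times\R^d$ and every $\varrho\ge0$,
\begin{equation}\label{eq:main}
|\eta(t,x)|\le e^{K(T-t)}\Big\{\sup|\eta_T|+(T-t)\Big[\varrho+\mathcal C\,\big\|(|r|-\varrho)_+\big\|_{L^k(\nu_{t,x})}\Big]\Big\}.
\end{equation}
If $\eta_T$ is Lipschitz, then for any $\varepsilon\in(0,1]$ the term $\sup|\eta_T|$ may be replaced by
\begin{equation}\label{eq:terminal}
\mathcal C\varepsilon^{-m/k}\big(\E|\eta_T(x+\sqrt{T-t}\,\xi)|^k\big)^{1/k}+\operatorname{Lip}(\eta_T)\big[H\sqrt{\varepsilon(T-t)}+B\varepsilon(T-t)\big].
\end{equation}
\end{theorem}

The terminal term vanishes when the terminal condition is built into the network, as in \cite{Lagaris}. With $\varrho=0$, the error is then bounded by a multiple of the $k$th root of the loss $\int|r|^kd\nu_{t,x}$. For $H<1$ we can take $k=2$, which is the usual mean-square loss.

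Theorem~\ref{thm:main} follows from an estimate for It\^o processes. We call $X$ \emph{admissible} if $dX_t=b_t\,dt+\sqrt{a_t}\,dW_t$, where $W$ is a Brownian motion for some filtration $(\mathcal F_t)$, and $a_t\in\mathcal A$ and $|b_t|\le B$ are progressively measurable.

\begin{theorem}\label{thm:krylov}
For every $d\ge1$, every admissible $X$ with $X_0=0$ and every Borel $f\ge0$,
\begin{equation}\label{eq:krylov}
\frac1T\,\E\int_0^Tf(t,X_t)\,dt\le\mathcal C\Big(\frac1T\,\E\int_0^Tf(t,W_t)^{m+1}dt\Big)^{1/(m+1)}.
\end{equation}
\end{theorem}

The laws of the paths of $X$ and $W$ are in general mutually singular, so Eq.~\eqref{eq:krylov} does not come from a change of measure. Both theorems are proved in Appendices~\ref{apx:cone}--\ref{apx:bound}.

\subsection{A bound from finitely many points}

The norm in Eq.~\eqref{eq:main} is a high-dimensional integral. It can be replaced by samples once a crude bound $|r|\le R$ is known.

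\begin{corollary}\label{cor:sample}
Let $\varrho_N$ be the largest value of $|r|$ at $N$ independent points drawn from $\nu_{t,x}$ after training, and let $0<\alpha<1$. With probability at least $1-\alpha$,
\begin{equation}\label{eq:sample}
|\eta(t,x)|\le e^{K(T-t)}\Big\{\sup|\eta_T|+(T-t)\Big[\varrho_N+\mathcal CR\Big(\frac{\ln(1/\alpha)}N\Big)^{1/(m+1)}\Big]\Big\}.
\end{equation}
\end{corollary}

Thus $N\ge(\mathcal CR/\varepsilon)^{m+1}\ln(1/\alpha)$ points make the last term in the square brackets at most $\varepsilon$. If $R$ grows polynomially with $d$, so does this number.

\subsection{Optimality of the bounds}

Take $T=1$ and $g=v=0$, and consider the equations
\begin{equation}\label{eq:bellman}
\partial_tu+\max_{a\in\mathcal A_0}\tfrac12\,a:D^2u+f(t,x)=0,\qquad f\in C^\infty,\quad 0\le f\le1,
\end{equation}
for a fixed compact set $\mathcal A_0$. Here $r=f$ and $\eta=u$. An \emph{$N$-point certifier} is a randomized algorithm that evaluates $r$ at $N\ge1$ adaptively chosen points and returns a number $\mathcal B$, such that $\Prob(|\eta(0,0)|\le\mathcal B)\ge3/4$ for every $f$.

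\begin{theorem}\label{thm:lower}
Let $m\ge1$ be an integer and $1\le p<m+1$. There are $\lambda\in(0,1)$ and $c>0$ such that (a) and (b) hold for $d=m$ and $\mathcal A_0=\{\lambda I\le a\le I\}$, for which $H^2=(1-\lambda)^2m<m$.
\begin{enumerate}
\item[(a)] For every probability measure $\nu$ on $[0,1]\times\R^d$, there is no constant $C$ such that $|\eta(0,0)|\le C\|r\|_{L^p(\nu)}$ for all $f$.
\item[(b)] When $r\equiv0$, every $N$-point certifier returns $\mathcal B\ge cN^{-1/p}$ with probability at least $1/2$.
\end{enumerate}
Next, let $d\ge1$ and $0<\kappa\le1/2$. Let $\mathcal A_0$ consist of the diagonal matrices with entries in $[1-\kappa,1+\kappa]$, so that $H^2=\kappa^2d$.
\begin{enumerate}
\item[(c)] When $r\equiv0$ and $N\le\frac14e^{H^2/800}$, every $N$-point certifier returns $\mathcal B\ge1/4$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) show that, for the class $H^2<m$, no sampling law lowers the exponent $m+1$ and no adaptive strategy improves the power of $N$. Part (c) shows that the Hilbert--Schmidt norm in Eq.~\eqref{eq:structure} cannot be replaced by the operator norm. The proof is in Appendix~\ref{apx:lower}.

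\section{Results}

We now evaluate the bounds of Sec.~\ref{sec:methods} for two equations, with $T=1$ and $\eta_T=0$. They hold for any network, and no numerical solution is involved.

The first is the Isaacs equation
\begin{equation}
\partial_tu+\tfrac12\big[\Delta u+\mu_{\max}(D^2u)+\mu_{\min}(D^2u)\big]+f(t,x)=0,\qquad d\ge2,
\end{equation}
where $\mu_{\max}$ and $\mu_{\min}$ are the extreme eigenvalues. It is neither convex nor concave for $d\ge3$, and the directions in which its nonlinearity acts depend on the unknown solution. At almost every matrix, $2\partial F/\partial M$ is $I$ plus an orthogonal projection of rank two. Hence Eq.~\eqref{eq:structure} holds with $\lambda=1$, $H=\sqrt2$ and $B=K=0$. Taking $m=3$ gives, in every dimension,
\begin{equation}
|\eta(0,x)|\le3300\,\|r\|_{L^4(\nu_{0,x})}.
\end{equation}

The second is an uncertain volatility equation of Barenblatt type,
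\begin{equation}
\partial_tu+\tfrac12\Delta u+\tfrac\kappa2\sum_{i=1}^d|\partial_i^2u|+f(t,x)=0,\qquad0<\kappa\le\tfrac12.
\end{equation}
Here $H=\kappa\sqrt d$. For $d=100$ and $\kappa=0.15$, Theorem~\ref{thm:main} applies with $k=4$ and $\mathcal C<4600$, whereas Krylov's exponent is $101$. This is also the equation of Theorem~\ref{thm:lower}(c). Choosing $m=\lceil4H^2\rceil$ gives $\mathcal C\le144\ln(768\sqrt m)$. So, for $R=1$ and large $H$, the number of evaluations needed to certify a small fixed tolerance lies between $e^{cH^2}$ and $e^{CH^2\ln\ln H}$, whatever the value of $d$.

\section{Conclusions and future work}

We obtained a pointwise error bound for PINN solutions of fully nonlinear parabolic equations that does not deteriorate with the dimension. The exponent of the loss and the cost of certification are governed by the Hilbert--Schmidt size of the nonlinearity, and we determined the best exponent for each class $H^2<m$.

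For an individual $H\ge1$, our results place the critical exponent (over all $\lambda$) between $\lfloor H^2\rfloor+1$ and $\lfloor H^2\rfloor+2$, and its exact value remains open. The constant $\mathcal C$ is not optimized, and it would have to be reduced for Eq.~\eqref{eq:sample} to be practical. The bounds assess a given network and do not assert that training reaches a small residual. State-dependent reference diffusions and bounded domains are natural next steps.

\appendix

\section{An inequality on the G\aa rding cone}
\label{apx:cone}

For real numbers $c,\tau$ and a finite list of real numbers $\mu_i$, write
\begin{equation}
P(z)=e^{cz-\tau^2z^2/2}\prod_i(1+z\mu_i)=\sum_jp_jz^j,\qquad P_i(z)=\frac{P(z)}{1+z\mu_i}=\sum_jp_{i,j}z^j.
\end{equation}
Coefficients with negative index are zero. We call $P$ \emph{$k$-positive} if $p_0,\dots,p_k>0$.

The operators $1+\mu\partial_x$, $e^{c\partial_x}$ and $e^{-\tau^2\partial_x^2/2}=\lim_n(1-\tau^2\partial_x^2/2n)^n$ preserve the class of monic polynomials with only real zeros. Therefore
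\begin{equation}\label{eq:appell}
P(\partial_x)x^n=\sum_{j=0}^n\binom nj\,j!\,p_j\,x^{n-j}
\end{equation}
has only real zeros for each $n$. Newton's inequalities then give $p_j^2\ge p_{j-1}p_{j+1}$, and likewise for $P_i$. In the next two lemmas $k\ge1$ is arbitrary. The first is standard for G\aa rding cones.

\begin{lemma}\label{lem:delete}
If $P$ is $k$-positive, then each $P_i$ is $(k-1)$-positive.
\end{lemma}

\begin{proof}
Suppose that $j\le k-1$ is the first index with $p_{i,j}\le0$. From $p_j>0$ we get $\mu_ip_{i,j-1}>-p_{i,j}\ge0$, so $\mu_i>0$. From $p_{j+1}>0$ we get $p_{i,j+1}>-\mu_ip_{i,j}\ge0$. Multiplying gives $p_{i,j-1}p_{i,j+1}>p_{i,j}^2$, a contradiction.
\end{proof}

The second lemma is the reason why the dimension does not appear in our bounds.

\begin{lemma}\label{lem:ball}
If $P$ is $k$-positive, $a_i\ge0$ and $\sum_i(a_i-1)^2+\beta^2\le k-1$, then $c+\sum_ia_i\mu_i-\beta\tau\ge0$.
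\end{lemma}

\begin{proof}
We use induction on $k$. For $k=1$ the expression equals $p_1>0$. Let $k\ge2$, and let $(a,\beta)$ minimize the expression under the constraints. If some $a_i=0$, the remaining variables satisfy the constraint with $k-2$ in place of $k-1$. The claim then follows from Lemma~\ref{lem:delete} and the induction hypothesis for $P_i$.

Otherwise, $(a,\beta)$ is a local, hence global, minimizer of an affine function over the whole ball. If $\tau$ and all the $\mu_i$ vanish, the expression is $p_1>0$. If not, multiply $(c,\tau,\mu)$ by a positive number so that $\tau^2+\sum_i\mu_i^2=k-1$. The minimizer is then $a_i=1-\mu_i$, $\beta=\tau$. Thus $\mu_i<1$ for all $i$, and the minimum equals $p_1-(k-1)$.

To find its sign, we use
\[
\frac{P'}P=p_1-z\tau^2-z\sum_i\frac{\mu_i^2}{1+z\mu_i},\qquad\frac{1+z}{1+z\mu_i}=1+\frac{z(1-\mu_i)}{1+z\mu_i}.
\]
Together they give
\[
(1+z)P'=\big[p_1+(p_1-k+1)z\big]P-z^2\tau^2P-z^2\sum_i\mu_i^2(1-\mu_i)P_i.
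\]
Comparing the coefficients of $z^{k-1}$,
\begin{equation}
(p_1-k+1)(p_{k-1}+p_{k-2})=kp_k+\tau^2p_{k-3}+\sum_i\mu_i^2(1-\mu_i)\,p_{i,k-3}.
\end{equation}
The right-hand side is positive by Lemma~\ref{lem:delete}. Hence $p_1>k-1$.
\end{proof}

From now on $k=m+1$. For $J=(w,c,q,M)$, with $w,c\in\R$, $q\in\R^d$ and $M$ symmetric, define homogeneous polynomials $S_j$ by
\begin{equation}\label{eq:S}
(1+zw)\det(I+zM)\,e^{cz-|q|^2z^2/2}=\sum_{j\ge0}S_j(J)\frac{z^j}{j!}.
\end{equation}
The left-hand side is a function $P$ as above, with $\tau=|q|$ and with the list made of $w$ and the eigenvalues of $M$. Put
\[
E=(0,1,0,0),\qquad\Gamma=\{S_1>0,\dots,S_k>0\},\qquad G=S_k^{1/k}\ \text{ on }\overline\Gamma.
\]
The polynomial $x\mapsto S_k(J+xE)$ is Eq.~\eqref{eq:appell} with $n=k$. Its zeros are real, and they are all negative exactly when $J\in\Gamma$. So $S_k$ is a hyperbolic polynomial with cone $\Gamma$. By G\aa rding's theorem \cite{Garding}, $\Gamma$ is an open convex cone, and $G$ is concave on $\overline\Gamma$ and vanishes on $\partial\Gamma$. Since $G$ is homogeneous of degree one, each linear form $\ell_{J'}:=DG(J')$, $J'\in\Gamma$, satisfies
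\begin{equation}\label{eq:tangent}
\ell_{J'}\ge G\quad\text{on }\overline\Gamma.
\end{equation}
In particular, this applies to $\ell_E(J)=S_1(J)=w+c+\operatorname{tr}M$.

\begin{lemma}\label{lem:cone}
\leavevmode
\begin{enumerate}
\item[(i)] Each $\ell_{J'}$ has the form $\alpha w+\omega c+\beta\cdot q+A:M$ with $\alpha>0$, $\omega\ge1$ and $A\ge0$.
\item[(ii)] If $h\ge0$ and $\ell_{J'}(J)\ge h$ for all $J'\in\Gamma$, then $J\in\overline\Gamma$ and $G(J)\ge h$.
\item[(iii)] If $a\ge\lambda I$ and $(|a-I|^2+|\beta|^2)^{1/2}\le\sqrt m-\delta$, then $w+c+a:M+\beta\cdot q\ge\theta G(J)$ on $\overline\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\partial_wS_k=kS_{k-1}(0,c,q,M)>0$ on $\Gamma$ by Lemma~\ref{lem:delete}. The other two claims are Eq.~\eqref{eq:tangent} at $E$ and at $(0,0,0,M)$ with $M\ge0$.

(ii) Let $x_0$ be the largest zero of $S_k(J+xE)$. For $x>\max\{x_0,0\}$ we have $J+xE\in\Gamma$, and by (i),
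\[
h\le\ell_{J+xE}(J)\le G(J+xE)-x.
\]
If $x_0>0$, letting $x\downarrow x_0$ gives $h<0$. Hence $x_0\le0$, and we let $x\downarrow0$.

(iii) Put $a'=(a-\theta I)/(1-\theta)$ and $\beta'=\beta/(1-\theta)$. By the definition of $\theta$, we have $a'\ge0$ and $|a'-I|^2+|\beta'|^2\le m$. For $J\in\Gamma$, apply Lemma~\ref{lem:ball} with weight $1$ for $w$, with the diagonal entries of $a'$ in an eigenbasis of $M$, and with $|\beta'|$. It gives $w+c+a':M+\beta'\cdot q\ge0$, and this extends to $\overline\Gamma$. Multiply by $1-\theta$ and add $\theta S_1\ge\theta G$.
\end{proof}

\section{Solving for the comparison function}
\label{apx:psi}

Let $\gamma$ denote the standard Gaussian measure on $\R^d$, and also its density. For a function $\psi(s,y)$, define
\[
J\psi=(\partial_s\psi,\ 1-y\cdot\nabla\psi,\ \nabla\psi,\ D^2\psi).
\]
Fix $s_0<s_1$, put $\Lambda=s_1-s_0$, and let $h(s,y)\ge0$ be smooth with compact support. In this appendix $C$ may depend on $d$, $k$, $h$ and $\Lambda$. It never enters the final bounds.

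We use two standard facts about finite-horizon stochastic control with a compact control set and Lipschitz coefficients and costs \cite[Chs.~3--4]{Pham}. The value function is a viscosity solution of its Bellman equation. That equation satisfies the comparison principle among functions of polynomial growth. The representation of Hessian equations as Bellman equations goes back to Krylov \cite{Krylov95}.

\begin{lemma}\label{lem:exist}
There is a bounded Lipschitz function $\psi$ on $[s_0,s_1]\times\R^d$ with $\psi(s_1,\cdot)=0$, $\psi\le\Lambda$ and weak derivatives $|D^2\psi|\le C(1+|y|)$, such that $J\psi\in\overline\Gamma$ and $G(J\psi)=h$ almost everywhere.
\end{lemma}

\begin{proof}
Take a dense sequence $J_1=E,J_2,\dots$ in $\Gamma$, and let $(\alpha_i,\omega_i,\beta_i,A_i)$ be the coefficients of $\ell_i:=\ell_{J_i}$. For progressively measurable controls $i$ with values in $\{1,\dots,n\}$, consider
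\[
dY_\sigma=\frac{\beta_i-\omega_iY_\sigma}{\alpha_i}\,d\sigma+\sqrt{\frac{2A_i}{\alpha_i}}\,dW_\sigma,\quad Y_s=y,\qquad
\psi_n(s,y)=\inf\,\E\int_s^{s_1}\frac{\omega_i-h(\sigma,Y_\sigma)}{\alpha_i}\,d\sigma.
\]
Then $\psi_n$ is a viscosity solution of $\min_{i\le n}\alpha_i^{-1}[\ell_i(J\psi_n)-h]=0$.

\emph{Bounds uniform in $n$.} The control $i=1$ has running cost at most $1$, so $\psi_n\le\Lambda$. Choose $w_*\ge0$ with $G(w_*,1,0,0)=(1+kw_*)^{1/k}=1+\sup h$. Equation~\eqref{eq:tangent} gives
\[
(\omega_i-h)/\alpha_i\ge1/\alpha_i-w_*.
\]
Hence $\psi_n\ge-w_*\Lambda$, and any control whose cost is within $1$ of the infimum satisfies $\E\int\alpha_i^{-1}d\sigma\le C$. Shift such a control from the starting time $s$ to $s'$, truncating it or extending it by $i=1$. This increases the cost by at most $(C\sup|\partial_sh|+w_*+1)|s-s'|$. So $|\partial_s\psi_n|\le C$.

For a fixed control, $Y_\sigma$ is affine in $y$ with slope $\pi_\sigma=\exp(-\int_s^\sigma\omega_i/\alpha_i)\le1$. Since $\omega_i\ge1$, we have $\int\alpha_i^{-1}\pi_\sigma\,d\sigma\le1$. The first and second $y$-derivatives of each cost are therefore bounded by those of $h$. Taking the infimum gives $|\nabla\psi_n|\le C$ and $D^2\psi_n\le CI$ in distributions.

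\emph{The limit.} A subsequence converges locally uniformly to a function $\psi$ with the same bounds. By stability, $\ell_i(J\psi)\ge h$ in the viscosity sense for each $i$. For $i=1$ this reads $\partial_s\psi+\Delta\psi-y\cdot\nabla\psi+1\ge h$. A viscosity subsolution of a linear equation with smooth coefficients is a distributional one \cite{Ishii}, so $\Delta\psi\ge-C(1+|y|)$. With $D^2\psi\le CI$, this gives $|D^2\psi|\le C(1+|y|)$.

Suppose that $\varphi\in C^{1,2}$ and that $\psi-\varphi$ has a strict local minimum at an interior point. At nearby minimum points of $\psi_n-\varphi$, we have $\ell_i(J\varphi)\le h$ for some $i$. By Eq.~\eqref{eq:tangent}, the open condition ``$J\varphi\in\Gamma$ and $G(J\varphi)>h$'' fails at those points. It therefore fails at their limit.

A function with locally bounded $\partial_s\psi$ and $D^2\psi$ has, at almost every point, a Taylor expansion of first order in $s$ and second order in $y$. At such a point the viscosity inequalities apply to $J\psi$ itself. Lemma~\ref{lem:cone}(ii) and the density of the $J_i$ give $J\psi\in\overline\Gamma$ and $G(J\psi)\ge h$. Strict inequality would imply $J\psi\in\Gamma$, and the previous paragraph excludes it.
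\end{proof}

\begin{lemma}\label{lem:energy}
This function satisfies $\displaystyle k\int\psi(s_0,\cdot)\,d\gamma\ge\Lambda-\int_{s_0}^{s_1}\!\!\int h^k\,d\gamma\,ds$.
\end{lemma}

\begin{proof}
First let $\varphi$ and $\zeta$ be smooth functions of $y$, bounded with all their derivatives. Let $\Theta_j[\varphi]$ and $\mathsf N_j[\varphi]$ be the values of $S_j$ and $\partial S_j/\partial M$ at $(0,1-y\cdot\nabla\varphi,\nabla\varphi,D^2\varphi)$. With $\Psi=y+z\nabla\varphi$, Eq.~\eqref{eq:S} gives
\[
\gamma(y)\sum_j\Theta_j[\varphi]\frac{z^j}{j!}=e^z\gamma(\Psi)\det D\Psi.
\]
Because $\operatorname{cof}D\Psi$ is divergence free, the variation of the right-hand side in the direction $\zeta$ is $\operatorname{div}\big(ze^z\gamma(\Psi)\operatorname{cof}(D\Psi)\nabla\zeta\big)$. Comparing powers of $z$,
\begin{equation}\label{eq:variation}
\frac d{d\varepsilon}\Big|_{\varepsilon=0}\Theta_j[\varphi+\varepsilon\zeta]=\gamma^{-1}\operatorname{div}\big(\gamma\,\mathsf N_j[\varphi]\nabla\zeta\big).
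\end{equation}
In particular, $\int\Theta_k[\varphi]\,d\gamma=\Theta_k[0]=1$. Define
\[
\mathcal E(\varphi)=\int_0^1\!\!\int\varphi\,\Theta_{k-1}[\vartheta\varphi]\,d\gamma\,d\vartheta.
\]
The operator in Eq.~\eqref{eq:variation} is symmetric in $L^2(\gamma)$. Hence the variation of $\mathcal E$ in the direction $\zeta$ is $\int_0^1\!\int\zeta\,\partial_\vartheta(\vartheta\Theta_{k-1}[\vartheta\varphi])\,d\gamma\,d\vartheta=\int\zeta\,\Theta_{k-1}[\varphi]\,d\gamma$. Integration by parts also gives
\begin{equation}\label{eq:concave}
\mathcal E(\varphi)=\int\varphi\,d\gamma-\int_0^1(1-\vartheta)\int\mathsf N_{k-1}[\vartheta\varphi]\nabla\varphi\cdot\nabla\varphi\,d\gamma\,d\vartheta.
\end{equation}
If $\varphi$ depends on time as well, then $S_k(J\varphi)=\Theta_k[\varphi]+k\,\partial_s\varphi\,\Theta_{k-1}[\varphi]$. Therefore
\begin{equation}\label{eq:energy}
\int_s^{s'}\!\!\int S_k(J\varphi)\,d\gamma\,d\sigma=s'-s+k\,\mathcal E(\varphi(s'))-k\,\mathcal E(\varphi(s)).
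\end{equation}

By mollification and dominated convergence, Eqs.~\eqref{eq:concave} and \eqref{eq:energy} hold for $\psi$ at almost all times $s<s'$. For $0\le\vartheta<1$ we have $J(\vartheta\psi)=\vartheta J\psi+(1-\vartheta)E\in\Gamma$. Each eigenvalue of $\mathsf N_{k-1}[\vartheta\psi]$ is $(k-1)!$ times the coefficient of $z^{k-2}$ in Eq.~\eqref{eq:S} at this point, after removing the factor $1+zw$ and one factor of the determinant. It is positive by two applications of Lemma~\ref{lem:delete}. So $\mathcal E(\psi(s))\le\int\psi(s)\,d\gamma$.

Finally, $S_k(J\psi)=h^k$, and $\mathcal E(\psi(s'))\to0$ as $s'\uparrow s_1$ because $\psi(s')\to0$ uniformly. Letting $s'\uparrow s_1$ and $s\downarrow s_0$ in Eq.~\eqref{eq:energy} proves the claim.
\end{proof}

\section{Obtaining the exact bound}
\label{apx:bound}

Let $\gamma_t$ be the law of $W_t$ and $\mathsf P_t$ the heat semigroup, and put $\|f\|=(\iint f^kd\gamma_t\,dt)^{1/k}$. An estimate $\E\int f(t,X_t)\,dt\le C\|f\|$ for smooth, compactly supported $f\ge0$ shows that the occupation measure of $X$ has a density in $L^{k/(k-1)}(d\gamma_t\,dt)$. It therefore extends to all Borel $f\ge0$, and we use this without further mention.

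\begin{proof}[Proof of Theorem~\ref{thm:krylov}]
\emph{Step 1: an estimate on average over the starting point.} Let $t_1>0$ satisfy $2B\sqrt{t_1}\le\delta$, and put $t_0=\delta t_1/(128m)\le t_1/4$. Let $f\ge0$ be smooth, nonzero and compactly supported in $(t_1/2,t_1)\times\R^d$. We claim that there is a continuous $\Phi\ge0$ with
\begin{equation}\label{eq:Phi}
\int\Phi\,d\gamma_{t_0}\le A:=\frac1\theta\Big(t_1\ln\frac{t_1}{t_0}\Big)^{1-1/k}\|f\|,\qquad
\E\Big[\int_{t_0}^{t_1}f(t,X'_t)\,dt\,\Big|\,\mathcal F_{t_0}\Big]\le\Phi(X'_{t_0}),
\end{equation}
for every process $X'$ on $[t_0,t_1]$ that is admissible with $H+\delta$ in place of $H$.

Set $t=e^{2s}$, $Y_s=X'_t/\sqrt t$ and $h(s,y)=2tf(t,\sqrt t\,y)$. Then $f\,dt=h\,ds$ and $\Lambda=\frac12\ln(t_1/t_0)$. The process $Y$ has generator $a:D^2+(\beta-y)\cdot\nabla$ with $\beta=2\sqrt t\,b$, and $|a-I|+|\beta|\le H+2\delta=\sqrt m-\delta$.

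By homogeneity we may assume $\iint h^kd\gamma\,ds=\Lambda$. Take $\psi$ from Lemma~\ref{lem:exist}. Lemma~\ref{lem:energy} gives $\int\psi(s_0,\cdot)\,d\gamma\ge0$. Lemma~\ref{lem:cone}(iii) gives, almost everywhere and for all such $(a,\beta)$,
\[
\partial_s\psi+a:D^2\psi+(\beta-y)\cdot\nabla\psi+1\ge\theta h.
\]
After mollifying $\psi$ at scale $\varepsilon$, this holds everywhere in $[s_0+\varepsilon,s_1-\varepsilon]\times\R^d$ up to a uniform error $O(\varepsilon)$, because $\psi$ and $h$ are Lipschitz. We apply It\^o's formula and let $\varepsilon\to0$:
\[
\theta\,\E\Big[\int_{s_0}^{s_1}h(s,Y_s)\,ds\,\Big|\,\mathcal F_{t_0}\Big]\le\Lambda-\psi(s_0,Y_{s_0}).
\]
So we take $\Phi(x)=[\Lambda-\psi(s_0,x/\sqrt{t_0})]/\theta$, whose mean is at most $\Lambda/\theta$. Since $\Lambda=\iint h^kd\gamma\,ds\le(2t_1)^{k-1}\|f\|^k$, we have $\Lambda\le(2t_1\Lambda)^{1-1/k}\|f\|=\theta A$. This proves Eq.~\eqref{eq:Phi}.

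\emph{Step 2: a fixed starting point.} We use a coupling, in the spirit of the coupling proofs of Harnack inequalities \cite{ATW}, but with added noise in place of an added drift. The closed set $Z=\{\Phi\le2A\}$ has $\gamma_{t_0}(Z)\ge1/2$. Let $D=\operatorname{dist}(X_{t_0},Z)$, and choose measurably a unit vector $\mathbf n$ with $X_{t_0}+D\mathbf n\in Z$. Enlarge the probability space by an independent scalar Brownian motion $W'$ that starts from $0$ at time $t_0$. Let $\sigma$ be the first time at which $\sqrt\delta\,W'=D$, and put
\[
X'_t=X_t+\big(D-\sqrt\delta\,W'_{t\wedge\sigma}\big)\mathbf n.
\]
Then $X'_{t_0}\in Z$, and $X'=X$ after time $\sigma$. The diffusion matrix of $X'$ is $a_t+\delta\,\mathbf n\mathbf n^\top1_{t<\sigma}$, so Eq.~\eqref{eq:Phi} applies to $X'$.

For a standard normal variable $\xi$ and $x\ge0$, the inequality $(x+y)^2/2\le x^2+y^2$ gives $2\Prob(\xi\ge x)\ge e^{-x^2}/\sqrt2$. Also $t_1/2-t_0\ge t_1/4$. By the reflection principle, conditionally on the original probability space, the event $\sigma\le t_1/2$ has probability at least
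\[
2^{-1/2}e^{-4D^2/(\delta t_1)}=2^{-1/2}e^{-D^2/(32mt_0)}.
\]
On this event the integrals of $f$ along $X$ and $X'$ agree. Hence
\begin{equation}\label{eq:harnack}
\E\Big[\int f(t,X_t)\,dt\,\Big|\,\mathcal F_{t_0}\Big]\le2\sqrt2\,A\,e^{D^2/(32mt_0)}.
\end{equation}

To estimate $D$, put $U_t=\int_0^t(\sqrt a-I)\,dW$. Then $D\le\operatorname{dist}(W_{t_0},Z)+|U_{t_0}|+\delta\sqrt{t_0}/2$. The Gaussian isoperimetric inequality \cite{Borell} gives
\[
\Prob\big(\operatorname{dist}(W_{t_0},Z)>x\sqrt{t_0}\big)\le e^{-x^2/2}.
\]
Since $|\sqrt a-I|\le|a-I|\le H$, It\^o's formula shows that $\cosh(\vartheta|U_t|)e^{-\vartheta^2H^2t/2}$ is a supermartingale for each $\vartheta>0$. It follows that $\Prob(|U_{t_0}|>xH\sqrt{t_0})\le2e^{-x^2/2}$. As $1+H+\delta/2\le2\sqrt m$, we obtain
\[
\Prob\big(D>2x\sqrt{mt_0}\big)\le3e^{-x^2/2}
\]
for $x\ge1$, and this is trivial for $x<1$. Therefore
\[
\E\,e^{D^2/(32mt_0)}\le1+\int_0^\infty\tfrac38\,e^{y/8-y/2}\,dy=2,
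\]
and Eq.~\eqref{eq:harnack} gives $\E\int f(t,X_t)\,dt\le4\sqrt2\,A$.

Now let $2B\sqrt\tau\le\delta$. We sum this estimate over $t_1=2^{-j}\tau$, $j\ge0$, and use H\"older's inequality. For every Borel $f\ge0$ on $[0,\tau]\times\R^d$,
\begin{equation}\label{eq:short}
\E\int_0^\tau f(t,X_t)\,dt\le C_0\,\tau^{1-1/k}\|f\|,\qquad C_0=\frac{12}\theta\ln\frac{128m}\delta.
\end{equation}

\emph{Step 3: long times.} Let $n=1+\lfloor8B^2T/\delta^2\rfloor$, $\tau=T/n$ and $I_j=[(j-1)\tau,j\tau]$. Equation~\eqref{eq:short} is valid for horizons up to $2\tau$. We show by induction that, for $f$ supported in $I_j\times\R^d$,
\begin{equation}\label{eq:induct}
\E\int_{I_j}f(t,X_t)\,dt\le(2C_0)^j\tau^{1-1/k}\|f\|.
\end{equation}
The case $j=1$ follows from Eq.~\eqref{eq:short}. For $j\ge2$ and $t'\in I_{j-1}$, define
\[
\tilde f(t',x)=\Big(\int_{I_j}\mathsf P_{t-t'}[f(t,\cdot)^k](x)\,dt\Big)^{1/k}.
\]
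The semigroup property gives $\|\tilde f\|=\tau^{1/k}\|f\|$. Conditionally on $\mathcal F_{t'}$, the process $X_{t'+\cdot}-X_{t'}$ is admissible. So Eq.~\eqref{eq:short} bounds the left-hand side of Eq.~\eqref{eq:induct} by $2C_0\tau^{1-1/k}\,\E\tilde f(t',X_{t'})$. Averaging over $t'\in I_{j-1}$ and applying the induction hypothesis to $\tilde f$ proves Eq.~\eqref{eq:induct}. Summing over $j\le n$ with H\"older's inequality gives Eq.~\eqref{eq:krylov}, with $\mathcal C=(2C_0)^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By translation we may take $(t,x)=(0,0)$; shortening the horizon does not increase $\mathcal C$. Since $v\in C^{1,2}$, Eq.~\eqref{eq:structure} shows that $\zeta=\eta$ and $\zeta=-\eta$ satisfy
\[
\partial_t\zeta+\max_{a\in\mathcal A,\,|b|\le B}\big(\tfrac12a:D^2\zeta+b\cdot\nabla\zeta\big)+K|\zeta|+|r|\ge0
\]
in the viscosity sense. So does their maximum $|\eta|$. Then $e^{-K(T-t)}|\eta|$ satisfies the same inequality with $K=0$. Let $f_n$ be bounded Lipschitz functions decreasing to $(|r|-\varrho)_+$, and let $\bar\eta\ge|\eta_T|$ be Lipschitz. Comparison with the value function gives
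\[
e^{-KT}|\eta(0,0)|\le\sup_X\E\Big[\bar\eta(X_T)+\int_0^T\big(\varrho+f_n(t,X_t)\big)dt\Big],
\]
where $X$ ranges over admissible processes with $X_0=0$. We apply Theorem~\ref{thm:krylov} to $f_n$ and let $n\to\infty$. The choice $\bar\eta=\sup|\eta_T|$ gives Eq.~\eqref{eq:main}.

For Eq.~\eqref{eq:terminal}, take $\bar\eta=|\eta_T|$. For $t\ge(1-\varepsilon)T$, comparing $X_T$ with $X_t+W_T-W_t$ gives
\[
\E\bar\eta(X_T)\le\E\,\mathsf P_{T-t}\bar\eta(X_t)+\operatorname{Lip}(\eta_T)\big(H\sqrt{\varepsilon T}+B\varepsilon T\big).
\]
Average over these $t$ and apply Theorem~\ref{thm:krylov} to $1_{t\ge(1-\varepsilon)T}\mathsf P_{T-t}\bar\eta$. By Jensen's inequality, its norm in $L^k(\nu_{0,0})$ is at most $\varepsilon^{1/k}\|\eta_T\|_{L^k(\gamma_T)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
Put $\varepsilon=\ln(1/\alpha)/N$. If $\varepsilon\ge1$, the claim follows directly from Eq.~\eqref{eq:main}. Otherwise, let $\varrho_*$ be the least number with $\nu_{t,x}(|r|>\varrho_*)\le\varepsilon$. Then $\nu_{t,x}(|r|\ge\varrho_*)\ge\varepsilon$, so $\Prob(\varrho_N<\varrho_*)\le(1-\varepsilon)^N\le\alpha$. When $\varrho_N\ge\varrho_*$, the norm in Eq.~\eqref{eq:main} with $\varrho=\varrho_N$ is at most $R\varepsilon^{1/k}$.
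\end{proof}

\section{Obtaining the lower bounds}
\label{apx:lower}

Here we prove Theorem~\ref{thm:lower}. For Lipschitz $f$, the solution of Eq.~\eqref{eq:bellman} satisfies $u(0,0)=\sup_X\E\int_0^1f(t,X_t)\,dt$. The supremum is over driftless processes with $X_0=0$ and diffusion matrices in $\mathcal A_0$.

Parts (b) and (c) use the same observation. Suppose that a random function $f$ always gives $u(0,0)\ge b$, and that each fixed point lies in its support with probability at most $1/(4N)$. Run a certifier on the residuals $0$ and $f$ with the same random seed. With probability at least $3/4$, no point chosen in the first run lies in the support of $f$, and then the outputs agree. The second output is at least $b$ with probability at least $3/4$. Hence the first is at least $b$ with probability at least $1/2$.

\paragraph{Parts (a) and (b).}
Let $d=m$. We construct a periodic diffusion whose invariant density is concentrated on a small set. The construction is a smooth analogue of a staircase laminate \cite{Faraco}; see \cite{GRS} for related optimality results.

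Work on the unit torus with coordinates $x_0=t,x_1,\dots,x_d$, and write $\langle\cdot\rangle$ for the mean. For $V=(V_0,\dots,V_d)$ put $\mathcal DV=\partial_tV_0-\sum_{i\ge1}\partial_i^2V_i$, and let $\one=(1,\dots,1)$. As $p<d+1$, we can fix $L\ge2$ with
\begin{equation}\label{eq:L}
2^{d+3}L<L^{(d+1)/p}.
\end{equation}
Choose a smooth periodic function $0\le\zeta\le L$ with mean $1$ that equals $L$ on an interval $\mathcal I$ of length $1/(2L)$. Choose a smooth $0\le\chi\le1$ supported in $\mathcal I^{d+1}$, with $\langle\chi^2\rangle\ge\frac12(2L)^{-d-1}$. Set
\[
U_i=\frac12\Big(\prod_{j\ne i}\zeta(x_j)-1\Big)\quad(0\le i\le d),\qquad Q=\frac{1+L^d}2.
\]
Each $U_i$ has mean zero and does not depend on $x_i$. Moreover $1/2\le1+U_i\le Q$, with $1+U_i=Q$ on $\mathcal I^{d+1}$. Hence $\one+U-Q\chi\one$ takes values in the convex cone
\[
\mathcal K=\{V\ge0:\ \max_iV_i\le2Q\min_iV_i\}.
\]

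Fix $n\ge1$. We choose large integers $N_1,\dots,N_n$ one after another, and a superscript $[j]$ means that all variables are multiplied by $N_j$. Put $\phi_0=1$, $\phi_j=Q\phi_{j-1}\chi^{[j]}$ and $f=Q^{-n}\phi_n=\prod_j\chi^{[j]}$. By telescoping,
\[
\tilde V:=\one+\sum_{j=1}^n\phi_{j-1}U^{[j]}=\sum_{j=1}^n\phi_{j-1}(\one+U-Q\chi\one)^{[j]}+\phi_n\one\in\mathcal K.
\]
In $\mathcal D(\phi_{j-1}U^{[j]})$ no derivative falls on $U^{[j]}$. This function therefore stays bounded and tends weakly to zero as $N_j\to\infty$, and its mean is zero. Let $e_j$ be the periodic solution with mean zero of $(\partial_t-\Delta)e_j=-\mathcal D(\phi_{j-1}U^{[j]})$. It is given by convolution with an integrable kernel, so $e_j\to0$ uniformly. Define $V=\tilde V+(1+\sum_je_j)\one$. For sufficiently large $N_j$,
\[
\sum_j\sup|e_j|\le\tfrac12,\qquad\langle V_0\rangle\le3,\qquad\langle f^2\rangle\ge\tfrac12\langle\chi^2\rangle^n,\qquad|\operatorname{supp}f|\le L^{-(d+1)n}.
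\]
Then $V$ is smooth and positive, $V\in\mathcal K$, $\mathcal DV=0$ and $V_0\ge Q^nf$. Consequently
\begin{equation}\label{eq:mass}
\frac{\langle fV_0\rangle}{\langle V_0\rangle}\ge\tfrac16\big(Q\langle\chi^2\rangle\big)^n\ge\tfrac16\big(2^{d+3}L\big)^{-n}.
\end{equation}

Put $\lambda=(2Q)^{-2}$, which does not depend on $n$, and $a_i=V_i/(2QV_0)\in[\lambda,1]$. After stretching time by the factor $4Q$, the equation $\mathcal DV=0$ reads $\partial_tV_0=\frac12\sum_i\partial_i^2(a_iV_0)$. Thus $V_0/\langle V_0\rangle$ is the time-periodic invariant density of the diffusion with matrix $\operatorname{diag}(a_i)$. This diffusion is smooth and uniformly elliptic on a torus. By Doeblin's theorem, the expected time average of $f$ converges to the left-hand side of Eq.~\eqref{eq:mass}, uniformly in the starting time and point.

Now rescale parabolically so that the period is very small. For every translate of the rescaled $f$, we obtain
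\[
u(0,0)\ge\tfrac1{12}\big(2^{d+3}L\big)^{-n}.
\]
A fixed point lies in the support of a uniformly random translate with probability at most $L^{-(d+1)n}$. So, for any $\nu$, some translate has $\|f\|_{L^p(\nu)}\le L^{-(d+1)n/p}$. Letting $n\to\infty$ and using Eq.~\eqref{eq:L} proves (a). For (b), take the least $n$ with $L^{(d+1)n}\ge4N$. The observation above then applies with $b=\frac1{12}(4L^{d+1}N)^{-1/p}$.

\paragraph{Part (c).}
Let $\xi_1,\dots,\xi_d$ be independent uniform phases. Let $0\le\phi\le1$ be smooth, equal to $0$ below $\kappa/20$ and to $1$ above $\kappa/10$. Put
\[
f(x)=\phi\Big(\frac1d\sum_{i=1}^d\cos(nx_i+\xi_i)\Big).
\]
By Hoeffding's inequality, a fixed point lies in the support of $f$ with probability at most $e^{-H^2/800}\le1/(4N)$.

For fixed phases, use the feedback $a_i=[1+\frac\kappa2\cos(nx_i+\xi_i)]^{-1}\in[1-\kappa,1+\kappa]$. The angles $nX^i_t+\xi_i$ are independent diffusions on the circle. Their invariant density is proportional to $1+\frac\kappa2\cos$, under which the cosine has mean $\kappa/4$. For large $n$, it follows that $\E\cos(nX_t^i+\xi_i)\ge\kappa/5$ for all $t\ge1/2$ and all phases. Hoeffding's inequality gives $\E f(X_t)\ge1-e^{-H^2/200}\ge1/2$ for these $t$. Hence $u(0,0)\ge1/4$, and the observation applies with $b=1/4$. \qed

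\end{document}
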